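# Dimension-Free Exploration via Ensemble Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble methods explore by incrementally training several perturbed copies of a model. Beyond tabular problems, their regret guarantees need an ensemble at least as large as the model dimension or the number of actions, and they cover only models that are linear or nearly so. We introduce the *ensemble cascade*, in which each member's data are chosen by earlier members only. For contextual bandits with horizon $T$ and $K$ obliviously chosen actions per round, it uses $O(\log T+\log K\log\log T)$ members, whatever the size of the model. The members may be copies of any learner, linear or not, whose predictions on non-adaptive data fall on each side of the truth with constant probability. If the learner has cumulative squared error $R$, the expected regret is $O(\sqrt{RT\log K})$. For linear bandits this gives $O(\sqrt{dT\log K\log(1+T/d)})$, which matches the known lower bound up to a constant factor. By contrast, we prove that Linear Ensemble++ needs polynomially many members in $d$, even with four actions per round. The construction extends to episodic reinforcement learning, again with a dimension-free ensemble.

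## 1 Introduction

An agent that learns while it acts must know which of its predictions to distrust. Thompson sampling obtains this knowledge from a posterior distribution, which is rarely available for large models. Ensemble methods replace the posterior by a few models trained with fixed random perturbations (Osband et al., 2016; Lu and Van Roy, 2017).

**The ensemble size problem.** Li, Xu, Wang and Luo (2025) showed that Ensemble++ attains the regret of Thompson sampling in $d$-dimensional linear bandits with $\Theta(d\log T)$ members. Their aim was an ensemble of practical size for nonlinear models, and two obstacles remain. First, $d$ copies of a large model are unaffordable; their neural experiments use eight. Second, they leave the nonlinear case without a guarantee.

The two obstacles have a common cause. Each member helps to choose the data on which it is later trained, so its perturbations become correlated with its inputs. The standard analyses control this feedback in all directions at once. That requires linear structure and about $d$ members.

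We remove the feedback. The members are arranged in a chain, and each is trained on actions about which earlier members disagree. Every member then faces an ordinary supervised problem, and a boosting argument shows that a short chain covers all actions.

### 1.1 Key Contributions

- *A dimension-free ensemble for general learners.* Two conditions on a learner's behaviour on non-adaptive data give regret $O(\sqrt{RT\log K})$ with $O(\log T+\log K\log\log T)$ members (Theorem 5). No member is retrained or re-perturbed, and at most one is updated per round.
- *The minimax rate for linear contextual bandits.* With perturbed ridge regression, the regret matches the lower bound of Li, Wang and Zhou (2019) up to a constant (Corollary 6). To our knowledge, all earlier algorithms lose at least iterated logarithms.
- *Deep exploration.* In episodic reinforcement learning with horizon $H$, $\mathrm{poly}(H,\log KT)$ members suffice (Theorem 7).
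- *Lower bounds.* Linear Ensemble++ cannot use so small an ensemble (Proposition 8). For black-box learners and $2T\le K\le T^{O(1)}$, our size is optimal up to a factor $\log\log T$ (Proposition 9).

Section 3 gives the algorithms and Section 4 the guarantees. Complete proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Sequential Decision Making with Finite Decision Sets

In round $t\le T$ the agent sees a set $\mathcal X_t\subseteq\mathcal X$ of at most $K$ actions and chooses $X_t\in\mathcal X_t$. It receives a reward $Y_t$ whose conditional law, given the past, depends only on $X_t$ and has mean $f^*(X_t)\in[-1,1]$. Any context is part of the action. The regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f^*(x)-f^*(X_t)\Big).
$$
The decision sets are *oblivious*: they are arbitrary and may depend on $f^*$, but they are fixed before play. Random contexts independent of the interaction are covered by conditioning. Throughout, $K\ge2$, $T\ge16$, spaces are standard Borel, and all maps are measurable.

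### 2.2 Ensembles and the Dimension Barrier

Janz, Litvak and Szepesvári (2024) and Janz, Akhavan and Szepesvári (2026) analyse linear ensemble sampling with $\Theta(d\log T)$ members. The latter also show that $d/2$ members can incur linear regret on the unit ball. Hwang and Oh (2026) reach $\Theta(d\log d+d\log\log T)$ members by periodically resampling the perturbations. For a fixed action set, Lee and Oh (2024) use order $K\log T$ members, and Sun, Wang and Xu (2025) extend this approach to generalized linear models and wide networks. Ash et al. (2022) use small ensembles, but their linear guarantee requires resampling past perturbations.

Reductions to supervised learning allow general models. SquareCB (Foster and Rakhlin, 2020) has regret $O(\sqrt{KRT})$, where $R$ is the regret of an online regression oracle. Zhu et al. (2022) remove the dependence on $K$ when rewards are linear in a known action embedding. Ishfaq et al. (2021) analyse perturbed regression over general classes. They assume anti-concentration on the adaptively collected data and refit in every episode.

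### 2.3 Techniques Used from Earlier Work

Elimination in levels with separate data is due to Auer (2002) and Chu et al. (2011). Doubly exponential schedules appear in Cesa-Bianchi, Dekel and Shamir (2013). The hull of independent estimates is the confidence interval of Kuchibhotla, Balakrishnan and Wasserman (2024). Cassel and Rosenberg (2026) use ensemble quantiles for exploration in tabular problems.

Chains of learners come from online boosting (Beygelzimer, Kale and Luo, 2015). Hopkins et al. (2020) boost weakly reliable learners over a finite point set. Our weight update is a damped form of the multiplicative algorithm for optimal design (Silvey, Titterington and Torsney, 1978), and we adapt the telescoping-product analysis of Cohen, Cousins, Lee and Yang (2019). The corresponding policy update goes back to Dayan and Hinton (1997).

## 3 Ensemble Cascades for Scalable Exploration

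### 3.1 Calibrated Learners

A *learner* maps a random seed and examples $(x_1,y_1),\dots,(x_n,y_n)$ to a function $\tilde f_n$. The seed holds its initialization, perturbations and optimizer randomness. A *member* is a copy of the learner with its own independent seed.

**Definition 1.** Fix a regression problem with conditional mean $f^*$, and let $0<p\le1/2$ and $R\ge1$. The learner is *$(p,R)$-calibrated* if the following holds for every $0\le n\le T$ and all deterministic inputs $x_1,\dots,x_n,x$, when the labels are drawn independently of each other and of the seed:
$$
\Pr\big(\tilde f_n(x)\ge f^*(x)\big)\ge p,\qquad \Pr\big(\tilde f_n(x)\le f^*(x)\big)\ge p, \tag{C1}
$$
$$
\sum_{i=1}^n\mathbb E\big(\tilde f_{i-1}(x_i)-f^*(x_i)\big)^2\le R. \tag{C2}
$$

These conditions involve no function class and no adaptive data. Condition (C1) concerns one test point at a time, and a median-unbiased learner satisfies it with $p=1/2$.

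**A base model with one noise head.** The architecture of Ensemble++ supplies examples. Let $\phi$ map inputs into a separable Hilbert space, and put
$$
\Sigma_n=\Big(I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\Big)^{-1},\qquad \sigma_n^2(x)=\phi(x)^\top\Sigma_n\phi(x),\qquad \Gamma_T=\sup_{x_1,\dots,x_T}\log\det\Sigma_T^{-1}.
$$
The *noise head* is
$$
g_n(x)=\phi(x)^\top\Sigma_n\Big(z_0+\sum_{i\le n}z_i\phi(x_i)\Big),
$$
where the vector $z_0$ and the scalars $z_i$ are independent standard Gaussians. In infinite dimension, $z_0$ is an isonormal Gaussian process.

**Proposition 2.** Let $\beta\ge1$. Let $b_n$ be any base learner, independent of the noise head, such that $\mathbb E(b_n(x)-f^*(x))^2\le\beta^2\sigma_n^2(x)$ for all deterministic inputs. Clip $b_n+\beta g_n$ to an interval of length two containing the range of $f^*$. The resulting learner is $(1/26,\max\{1,8\beta^2\Gamma_T\})$-calibrated.

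If the noise variance is at most one and $\|\theta^*\|\le1$, such a base learner exists in the following cases.

1. If $f^*=\langle\theta^*,\phi\rangle$, ridge regression works with $\beta=1$.
2. If $f^*=\mu(\langle\theta^*,\phi\rangle)$ with $\phi\in\mathbb R^d$ and $1/\kappa\le\mu'\le1$, regularized quasi-likelihood works with $\beta=\kappa\sqrt{d+1}$.

Appendix A also gives a calibrated learner for every finite class of bounded eluder dimension.

### 3.2 The Cascade for Contextual Bandits

Let $J$ be the least positive integer with $4^{-(3/2)^{J-1}}\le T^{-1/2}$. For $j\le J$, set
$$
m_j=4^{-(3/2)^{J-j}},\qquad L_j=4\lceil 8\log(K/m_j)\rceil,\qquad B=\lceil 3/p\rceil .
$$
Then $m_{j+1}=m_j^{2/3}\ge 2m_j$ for $j<J$, and $\sum_jm_j\le1/2$.

The ensemble has $J$ *levels*. Level $j$ has $L_j$ *stages*, and each stage has $B$ members. Stages $(j,k)$ are ordered lexicographically.

**Algorithm 1 (round $t$).** Set $\mathcal A_1=\mathcal X_t$. For $j=1,\dots,J$, do the following.

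1. Let $w_{j,1}$ be uniform on $\mathcal A_j$.
2. For $k=1,\dots,L_j$, let $\ell_{j,k}(x)$ and $u_{j,k}(x)$ be the smallest and largest current predictions in stage $(j,k)$. With the convention $0/0=1$, set
$$
W_{j,k}=u_{j,k}-\ell_{j,k},\qquad Z_{j,k}=\sum_{x\in\mathcal A_j}w_{j,k}(x)W_{j,k}(x),\qquad w_{j,k+1}=\frac{w_{j,k}}2\Big(1+\frac{W_{j,k}}{Z_{j,k}}\Big).
$$
3. Let $\overline f_j(x)$ be the $(3L_j/4)$-th largest of the values $u_{j,k}(x)$. Let $\underline f_j(x)$ be the $(3L_j/4)$-th smallest of the values $\ell_{j,k}(x)$.
4. Set $\mathcal A_{j+1}=\{x\in\mathcal A_j:\overline f_j(x)\ge\max_{x'\in\mathcal A_j}\underline f_j(x')\}$. If this set is empty, use $\mathcal A_j$ instead.

Now draw an independent index $I_t$. It equals each member of level $j$ with probability $m_j/(L_jB)$, and equals "exploit" otherwise.

- If $I_t$ is a member of stage $(j,k)$, play $X_t\sim w_{j,k}$ and give $(X_t,Y_t)$ to that member alone.
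- Otherwise, play any action in $\mathcal A_{J+1}$ and update no member.

### 3.3 The Cascade for Reinforcement Learning

Consider $T$ episodes of a Markov decision process with $K$ actions, horizon $H$, a fixed initial distribution and rewards $r_h\in[0,1/H]$. Write $P_hv(s,a)=\mathbb E[v(s_{h+1})\mid s_h=s,a_h=a]$.

The agent keeps active sets $\mathcal A_h(s)$, which initially contain all actions. A policy is *admissible* if it uses only active actions. Write $[y]=\min\{1,\max\{1/T,y\}\}$. The integers $B,L,J,n$ of this subsection are specified at its end.

**Band$(\pi,h,y)$.** Here $y$ is a label computed from $(r_h,s_{h+1})$. For each of $B$ new members, run $n$ new episodes of $\pi$ and record the examples $((s_h,a_h),y)$. Train the member on a prefix of its examples, with length drawn uniformly from $\{0,\dots,n-1\}$. Return the $\lceil pB/2\rceil$-th smallest prediction $\ell$ and the $\lceil pB/2\rceil$-th largest prediction $u$.

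**Cascade$(h,y)$.** Let $\pi^1$ be uniform on the active sets. For $k=1,\dots,L$, do the following.

1. Compute $(\ell^k,u^k)=\mathrm{Band}(\pi^k,h,y)$ and set $G_h^k=[u^k-\ell^k]$.
2. For $i=h,\dots,1$, set $F_i^k(s)=\sum_a\pi_i^k(a\mid s)G_i^k(s,a)$. If $i>1$, set $G_{i-1}^k=[u]$, where $u$ is the upper output of $\mathrm{Band}(\pi^k,i-1,F_i^k(s_i))$.
3. Set $\pi_i^{k+1}(a\mid s)=\pi_i^k(a\mid s)G_i^k(s,a)/F_i^k(s)$ for $i\le h$. Leave later steps unchanged.

Return $\ell=\max_k\ell^k$ and $u=\min_ku^k$.

**Algorithm 2 (one phase).** Start from $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, do the following.

1. Let $u^+$ be the upper output of $\mathrm{Cascade}(h,r_h+\overline V_{h+1}(s_{h+1}))$.
2. Let $\ell^-$ be the lower output of $\mathrm{Cascade}(h,r_h+\underline V_{h+1}(s_{h+1}))$.
3. Clip both to $[0,(H-h+1)/H]$. Set $\underline Q_h=\ell^-$ and $\overline Q_h=\max\{u^+,\ell^-\}$.
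4. Let $\underline V_h$ and $\overline V_h$ be their maxima over active actions.

At the end of the phase, remove from $\mathcal A_h(s)$ every action with $\overline Q_h(s,a)<\underline V_h(s)$. All these functions are evaluated from the stored members when a state is encountered.

**Parameters.** Take $L=\lceil H\log K\rceil$ and $J=1+\lceil\log_2\log_2T\rceil$ phases. A phase calls Band $N_{\rm b}=LH(H+1)$ times. Set
$$
B=\big\lceil 8p^{-1}\log(2K^{H+1}JN_{\rm b}T)\big\rceil,\qquad M_0=BN_{\rm b},\qquad N=\lceil T/M_0\rceil.
$$
Phase $j<J$ uses $n=n_j=\lceil N^{1-2^{-j}}\rceil$, and phase $J$ uses $n_J=N$. The agent stops after $T$ episodes.

## 4 Theoretical Analysis

### 4.1 Key Lemmas: Independence and Uniform Coverage

**Lemma 3 (no feedback).** Algorithm 1 can be realized with increasing $\sigma$-fields $\mathcal G_{j,k}$, one per stage, that have the following properties.

1. The predictions of all earlier stages, in all rounds, are $\mathcal G_{j,k}$-measurable.
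2. Given $\mathcal G_{j,k}$, the members of stage $(j,k)$ are independent. Each runs as in Definition 1, with deterministic inputs and arrival times.

**Lemma 4 (from average to uniform width).** In every round and level,
$$
\max_{x\in\mathcal A_j}\big(\overline f_j(x)-\underline f_j(x)\big)\le32\,\bar Z_j,\qquad\text{where }\bar Z_j=\frac1{L_j}\sum_kZ_{j,k}.
$$

**Significance.** Lemma 3 replaces the uniform covariance tracking that required $d\log T$ members. However, a member is only known to be accurate on its own sampling distribution. Lemma 4 turns these average guarantees into a guarantee at every active action, with no assumption on how actions are related.

**Proof sketch.** The inputs of a stage are functions of earlier stages, which never see its data. This gives Lemma 3. For Lemma 4, an action whose interval is much wider than average in half of the stages would end with weight greater than one. Details are in Appendix B.

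### 4.2 Regret Bounds

The ensemble size $M$ counts every member ever created. All implied constants are absolute.

**Theorem 5 (main theorem).** Suppose the learner is $(p,R)$-calibrated for the rewards. For every oblivious sequence of decision sets, Algorithm 1 satisfies
$$
M=O\Big(\frac{\log T+\log K\log\log T}{p}\Big),\qquad \mathbb E\,\mathrm{Reg}(T)=O\Big(\frac{\sqrt{RT\log K}}p\Big).
$$
The algorithm does not need to know $R$.

Proposition 2, together with the standard bound $\Gamma_T\le d\log(1+T/d)$ for features in the unit ball of $\mathbb R^d$, gives the following.

**Corollary 6.** Let $\|\phi(x)\|\le1$, $\|\theta^*\|\le1$, and let the noise variance be at most one. With $O(\log T+\log K\log\log T)$ members, the expected regret is

- $O\big(\sqrt{dT\log K\log(1+T/d)}\big)$ for linear rewards;
- $O\big(\sqrt{(1+\Gamma_T)T\log K}\big)$ for kernel rewards;
- $O\big(\kappa d\sqrt{T\log K\log(1+T/d)}\big)$ for generalized linear rewards.

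For fixed $\epsilon>0$, $K\le2^{d/2}$ and $T\ge d(\log_2K)^{1+\epsilon}$, Li, Wang and Zhou (2019) prove that every algorithm has expected regret $\Omega(\sqrt{dT\log K\log(T/d)})$ on some oblivious linear instance. The first bound is therefore minimax optimal in this range.

**Theorem 7 (reinforcement learning).** Suppose the learner is $(p,R)$-calibrated for predicting $c\,r_h+v(s_{h+1})$ from $(s_h,a_h)$, for every $h$, every $c\in\{0,1\}$ and every $v$ with values in $[0,1]$. Then Algorithm 2 uses
$$
M=O\big(p^{-1}H^4\log^2(KT)\log\log T\big)
$$
members, and its expected regret against the optimal policy is
$$
O\big(p^{-1}H^5\sqrt{RT}\,\log(KT)\log\log T\big).
$$

By Proposition 2, the hypothesis holds whenever these conditional means lie in a known ball of a reproducing kernel Hilbert space, after rescaling $\phi$. This includes linear MDPs. The contribution of Theorem 7 is the dimension-free ensemble and the generality of the learner. For minimax rates with Sobolev kernels, see Hu and Simchi-Levi (2026).

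### 4.3 Lower Bounds on the Ensemble Size

Small decision sets do not by themselves remove the dependence on $d$.

**Proposition 8.** There is an absolute constant $c>0$ with the following property. Run Linear Ensemble++ with $\Sigma_0=I$, Gaussian reference vectors and centred unit-norm perturbations. Let its inflation factors $\beta_t\in[1,\bar\beta]$ be determined by past actions and rewards. If
$$
T\ge d^2\qquad\text{and}\qquad M^2\bar\beta\sqrt{\log T}\le cd,
$$
then its expected regret is at least $T/64$ on some oblivious linear instance with $K=4$.

The analysis of Ensemble++ uses $\bar\beta=O(\sqrt{d\log T})$. With that inflation it needs $\Omega(d^{1/4}/\sqrt{\log T})$ members.

**Proposition 9.** Let $K\ge2T$. For every agent with black-box access to at most $M$ members, there are a bandit instance and a $(p,1)$-calibrated learner for which the expected regret is at least $\frac T2e^{-2pM}$.

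Hence regret at most $T^{0.9}$ requires $M=\Omega(p^{-1}\log T)$ as $T\to\infty$.

### 4.4 Computational Cost and Comparative Analysis

A round of Algorithm 1 costs at most one training update and $MK$ predictions. With ridge members, each keeping its own covariance matrix, the update is a single $O(d^2)$ rank-one step.

| Method | Ensemble size | Regret in linear bandits |
|---|---|---|
| Ensemble++ (Li et al., 2025) | $d\log T$ | $d\sqrt{T\log K}\log T$ |
| Lee and Oh (2024) | $K\log T$ | $\tilde O(d^{3/2}\sqrt T)$ |
| Janz et al. (2026) | $d\log T$ | $\tilde O(d^{3/2}\sqrt T)$ |
| Hwang and Oh (2026) | $d\log d+d\log\log T$ | $\tilde O(d\sqrt{T\log K})$ |
| Li, Wang and Zhou (2019) | not an ensemble | $\sqrt{dT\log K\log T}\,\mathrm{poly}(\log\log KT)$ |
| **Ensemble cascade** | $\log T+\log K\log\log T$ | $\sqrt{dT\log K\log(1+T/d)}$ |

- **vs. Ensemble++ and Hwang and Oh.** For polynomially many actions, the ensemble no longer grows with the dimension, and the regret improves by a factor $\sqrt d$.
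- **vs. Janz et al.** Their lower bound concerns standard ensemble sampling on the unit ball. A fine discretization of the ball has $\log K=\Omega(d)$, so the two results are consistent. Their algorithm and Ensemble++ handle such sets by linear optimization, whereas ours enumerates the actions.
- **vs. SquareCB.** Condition (C1) reduces $\sqrt K$ to $\sqrt{\log K}$, and accuracy is needed only on non-adaptive inputs.
- **Oblivious decision sets.** The rate in Corollary 6 requires this restriction. For $K=d$ and $T\ge d^2$, adaptively chosen sets force regret $\Omega(d^{3/4}\sqrt T)$ (Jin, 2026).

## 5 Concluding Remarks

When no member influences its own training inputs, a nearly logarithmic ensemble suffices for exploration. The regret is then governed by two supervised properties of the learner, and for linear models it is optimal.

**Future directions.** We have not proved that feature-learning neural networks are calibrated. Theorems 5 and 7 reduce their exploration guarantees to that question about non-adaptive data. The constants and the powers of $H$ are not optimized, and we report no experiments. It also remains open whether the enumeration of actions can be replaced by an optimization oracle.

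## Appendix A. Technical Details for Calibrated Learners

**Proof of Proposition 2.** Fix the inputs and write $\sigma=\sigma_n(x)$. The variable $g_n(x)$ is $\mathcal N(0,\sigma^2)$ and independent of $b_n(x)$. By Markov's inequality, $|b_n(x)-f^*(x)|\le\sqrt2\beta\sigma$ with probability at least $1/2$. Each event in (C1) therefore has probability at least
$$
\tfrac12\Pr\big(\mathcal N(0,1)\ge\sqrt2\big)>1/26.
$$
Clipping preserves both events.

The clipped prediction has mean squared error at most
$$
\min\{4,2\beta^2\sigma^2\}\le4\beta^2\min\{1,\sigma^2\}\le8\beta^2\log(1+\sigma^2).
$$
The identity $\sum_{i\le n}\log(1+\sigma_{i-1}^2(x_i))=\log\det\Sigma_n^{-1}$ gives (C2).

*Ridge regression.* Write $\phi_i=\phi(x_i)$ and $\epsilon_i=y_i-f^*(x_i)$. Then
$$
b_n(x)-f^*(x)=\phi(x)^\top\Sigma_n\Big(\sum_i\epsilon_i\phi_i-\theta^*\Big).
$$
Its second moment is at most $\phi(x)^\top\Sigma_n(\Sigma_n^{-1}-I)\Sigma_n\phi(x)+\|\Sigma_n\phi(x)\|^2=\sigma^2$.

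*Generalized linear models.* Let $\Psi(\theta)=\sum_i\mu(\langle\theta,\phi_i\rangle)\phi_i+\theta/\kappa$. This is the gradient of a strongly convex function, so $\Psi(\hat\theta)=\sum_iy_i\phi_i$ has a unique solution. Set $b_n=\mu(\langle\hat\theta,\phi\rangle)$ and
$$
S=\Psi(\hat\theta)-\Psi(\theta^*)=\sum_i\epsilon_i\phi_i-\theta^*/\kappa.
$$
Since $\mu'\ge1/\kappa$, we have $\langle S,\hat\theta-\theta^*\rangle\ge\kappa^{-1}\|\hat\theta-\theta^*\|^2_{\Sigma_n^{-1}}$. Hence $\|\hat\theta-\theta^*\|_{\Sigma_n^{-1}}\le\kappa\|S\|_{\Sigma_n}$. Since $\mu'\le1$, it follows that $|b_n(x)-f^*(x)|\le\kappa\sigma\|S\|_{\Sigma_n}$. Finally, $\mathbb E\|S\|_{\Sigma_n}^2\le d+1$. ∎

**General function classes.** Let $f^*$ belong to a finite class $\mathcal F$ of $[-1,1]$-valued functions, and let the noise be $1$-sub-Gaussian. Consider the least-squares confidence sets with squared radius $\beta_0=8\log(2T|\mathcal F|)$. Russo and Van Roy (2013, Propositions 2 and 3) show two facts:

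- With probability at least $1-1/T$, all these sets contain $f^*$.
- Their width at the next input exceeds $\epsilon$ at most $(4\beta_0/\epsilon^2+1)\dim_E(\mathcal F,\epsilon)$ times, where $\dim_E$ is the eluder dimension.

A learner that reports the upper or lower envelope according to a fair coin therefore satisfies (C1) with $p=1/4$. Integrating the second bound over $\epsilon\in[T^{-1/2},2]$ gives (C2) with
$$
R=O\big(1+\dim_E(\mathcal F,T^{-1/2})\log(T|\mathcal F|)\log T\big).
$$
The failure event contributes at most $4$.

## Appendix B. Technical Details for Theorem 5

### B.1 Proof of Lemma 3

Draw in advance all indices $I_t$ and independent uniform variables $\upsilon_t$. The variable $\upsilon_t$ is used to sample $X_t$ from the selected distribution.

Give each member its seed and a private sequence of independent uniform variables. When the member receives its $i$-th input $x$, generate the reward by applying the quantile function of the reward law at $x$ to its $i$-th private variable. This construction has the correct joint law.

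Let $\mathcal G_{j,k}$ be generated by all $(I_t,\upsilon_t)$, together with the seeds and private variables of stages before $(j,k)$. We use induction on the stage.

Suppose all predictions of earlier stages are $\mathcal G_{j,k}$-measurable. In each round, $w_{j,k}$ is a function of those predictions and of the fixed set $\mathcal X_t$. So the inputs to stage $(j,k)$, and their arrival times, are $\mathcal G_{j,k}$-measurable.

The seeds and private variables of this stage are independent of $\mathcal G_{j,k}$ and of one another. This proves the second assertion. The predictions of this stage are measurable with respect to the next $\sigma$-field, which completes the induction. ∎

### B.2 Proof of Lemma 4

Drop the index $j$. The update preserves positivity and total mass. Since $w_1(x)\ge1/K$, $w_{L+1}(x)\le1$ and $L\ge\log_2K$,
$$
\prod_{k=1}^L\Big(1+\frac{W_k(x)}{Z_k}\Big)\le2^LK\le4^L. \tag{1}
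$$

Suppose $D=\overline f(x)-\underline f(x)>0$. At least $3L/4$ stages have $u_k(x)\ge\overline f(x)$, and at least $3L/4$ have $\ell_k(x)\le\underline f(x)$. The set $S$ of stages with both properties has $|S|\ge L/2$. On $S$ we have $W_k(x)\ge D$, and hence $Z_k>0$.

Every factor in (1) is at least one, so $D^{|S|}\le4^L\prod_{k\in S}Z_k$. The inequality of arithmetic and geometric means gives
$$
D\le\frac{16}{|S|}\sum_{k\in S}Z_k\le32\bar Z. \qquad\blacksquare
$$

### B.3 Proof of Theorem 5

**Ensemble size.** We have $J=O(\log\log T)$ and $\sum_j\log(1/m_j)\le3\log(1/m_1)=O(\log T)$. The bound on $M=B\sum_jL_j$ follows.

**Coverage.** Fix a round. By Lemma 3 and (C1), for each $x\in\mathcal X_t$,
$$
\Pr\big(f^*(x)\notin[\ell_{j,k}(x),u_{j,k}(x)]\;\big|\;\mathcal G_{j,k}\big)\le2(1-p)^B\le2e^{-3}<1/8.
$$
Say that level $j$ *fails* if, for some $x\in\mathcal X_t$, more than $L_j/4$ of its intervals miss $f^*(x)$. Call this event $E_j$. The Azuma–Hoeffding inequality along the stages, followed by a union bound over actions, gives
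$$
\Pr(E_j\mid\mathcal G_{j,1})\le Ke^{-L_j/32}\le m_j. \tag{2}
$$
Outside $E_j$ we have $\underline f_j\le f^*\le\overline f_j$ on $\mathcal X_t$.

**Regret in one round.** Let $x^*$ be optimal in this round. Set $D_1=2$ and $D_{j+1}=64\bar Z_j$.

Suppose $x^*\in\mathcal A_j$ and level $j$ does not fail. Then $x^*\in\mathcal A_{j+1}$. Applying Lemma 4 twice, every $x\in\mathcal A_{j+1}$ satisfies
$$
f^*(x)\ge\overline f_j(x)-32\bar Z_j\ge\underline f_j(x^*)-32\bar Z_j\ge f^*(x^*)-D_{j+1}.
$$

So if no level before $j$ fails, all gaps in $\mathcal A_j$ are at most $D_j$. If the first failure is at level $i<j$, they are at most $D_i$, because $\mathcal A_j\subseteq\mathcal A_i$. In both cases they are at most
$$
D_j+\sum_{i\le J}D_i\mathbf 1_{E_i}.
$$

The index $I_t$ is independent of these quantities, and $D_i$ is $\mathcal G_{i,1}$-measurable. By (2), the expected regret of the round is at most
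$$
2\sum_{j=1}^Jm_j\,\mathbb ED_j+\mathbb ED_{J+1}\le4m_1+192\sum_{j=1}^Jm_j^{2/3}\,\mathbb E\bar Z_j. \tag{3}
$$
Here we used $m_{j+1}=m_j^{2/3}$ and $3m_J^{2/3}>1$.

**Summing the widths.** Restore the time index. Let $e_{t,b}(x)$ be the prediction error of member $b$ of stage $(j,k)$ at the start of round $t$. The pair $(I_t,\upsilon_t)$ is independent of all predictions at that moment. Therefore
$$
\frac{m_j}{L_jB}\sum_t\mathbb E\sum_xw_{t,j,k}(x)\,e_{t,b}(x)^2=\mathbb E\sum_{t:I_t=b}e_{t,b}(X_t)^2\le R.
$$
The inequality is (C2), applied conditionally on $\mathcal G_{j,k}$.

We also have $W_{t,j,k}(x)^2\le2\sum_be_{t,b}(x)^2$. By Jensen's inequality,
$$
\sum_t\mathbb E\bar Z_{t,j}^2\le\frac{2B^2RL_j}{m_j}.
$$

Sum (3) over rounds, use $m_1\le T^{-1/2}$, and apply the Cauchy–Schwarz inequality:
$$
\mathbb E\,\mathrm{Reg}(T)\le4\sqrt T+192B\sqrt{2RT}\sum_{j=1}^Jm_j^{1/6}\sqrt{L_j}.
$$
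Since $L_j\le35\log(K/m_j)$, the $j$-th summand is $O(m_j^{1/12}\sqrt{\log K})$. Since $m_j\le2^{-(J-j)-2}$, the sum is $O(\sqrt{\log K})$. ∎

## Appendix C. Technical Details for Theorem 7

For the analysis, run all $J$ phases to completion and count regret only in the first $T$ episodes. The symbol $\mathbb E^\pi$ denotes expectation over a new trajectory, with all trained members held fixed.

### C.1 Bands and Exceptional States

Condition on everything before a call to Band. Its policy, its label function and the conditional mean $f$ of the label are then fixed, and its members are independent. By (C1) and the Chernoff bound, at each fixed input,
$$
\Pr(f\notin[\ell,u])\le2e^{-pB/8}. \tag{4}
$$

Each member has i.i.d. inputs and a uniform prefix length. By (C2), its error $e_b$ satisfies $\mathbb E\,\mathbb E^\pi e_b^2\le R/n$. By the definition of the quantiles, both $(u-f)_+^2$ and $(f-\ell)_+^2$ are at most $\frac2{pB}\sum_be_b^2$. Hence
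$$
\mathbb E\,\mathbb E^\pi(u-f)_+\le\varepsilon,\qquad\mathbb E\,\mathbb E^\pi(f-\ell)_+\le\varepsilon,\qquad\varepsilon:=\sqrt{\frac{2R}{pn}}\ge\frac1T. \tag{5}
$$

Call a state $s$ *bad at step $h$* if some band for step $h$, in any phase, misses its conditional mean at $(s,a)$ for some action $a$. Otherwise call it *good*. Let $\eta$ be $K^H$ times the probability that the uniform policy over all $K$ actions visits a bad state.

The trajectory law of any policy has density at most $K^H$ with respect to that of the uniform policy. So every policy visits a bad state with probability at most $\eta$. A uniform trajectory is independent of the bands, so (4) and the choice of $B$ give
$$
\mathbb E\eta\le2K^{H+1}JN_{\rm b}e^{-pB/8}\le1/T. \tag{6}
$$

### C.2 One Cascade Covers Every Admissible Policy

**Lemma 10.** For a call to Cascade$(h,y)$, let $W=\min_kG_h^k$. Let $Z$ be the mean of $L^{-1}\sum_kF_1^k(s_1)$ under the initial distribution. Then $\mathbb EZ\le3H\varepsilon$, and every admissible policy $\pi$ satisfies
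$$
\mathbb E^\pi W(s_h,a_h)\le eZ+\eta.
$$

*Proof.* Let $\hat G_i$ and $\hat F_i$ be the geometric means of $G_i^k$ and $F_i^k$ over $k$. For an active action, the policy updates telescope:
$$
\frac{\hat G_i(s,a)}{\hat F_i(s)}=\Big(\frac{\pi_i^{L+1}(a\mid s)}{\pi_i^1(a\mid s)}\Big)^{1/L}\le K^{1/L}. \tag{7}
$$

Let $i<h$ and let $s$ be good at step $i$. Since $P_iF_{i+1}^k$ takes values in $[1/T,1]$, we have $G_i^k(s,a)\ge P_iF_{i+1}^k(s,a)$ for all $k$. Hölder's inequality gives
$$
P_i\hat F_{i+1}(s,a)\le\prod_k\big(P_iF_{i+1}^k(s,a)\big)^{1/L}\le\hat G_i(s,a). \tag{8}
$$

Apply (7) and (8) alternately, from step $h$ back to step $1$. This yields
$$
\mathbb E^\pi\big[\hat G_h(s_h,a_h)\mathbf 1\{s_1,\dots,s_{h-1}\text{ good}\}\big]\le K^{h/L}\,\mathbb E^\pi\hat F_1(s_1)\le eZ.
$$
Since $W\le\hat G_h\le1$, the remaining trajectories contribute at most $\eta$.

To bound $Z$, telescope along $\pi^k$:
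$$
\mathbb E^{\pi^k}F_1^k(s_1)=\mathbb E^{\pi^k}G_h^k(s_h,a_h)+\sum_{i<h}\mathbb E^{\pi^k}\big(G_i^k-P_iF_{i+1}^k\big)(s_i,a_i).
$$
Every band in this identity was trained under $\pi^k$. By (5), the first term has expectation at most $2\varepsilon+1/T$, and each other term has expectation at most $\varepsilon$. The total is at most $(h+2)\varepsilon\le3H\varepsilon$. ∎

### C.3 One Phase of Elimination

Fix a phase. Let $Q_h$ and $V_h$ be the optimal values over the policies admissible at its start. Use superscripts $\pm$ for its two cascades at step $h$, and let $f_h^\pm$ be the conditional means of their labels. Since $\underline V_{h+1}\le\overline V_{h+1}$, at good states we have
$$
f_h^--W_h^-\le\underline Q_h\le f_h^-\le f_h^+\le\overline Q_h\le f_h^++W_h^+. \tag{9}
$$

**Validity.** Set $b_{H+1}=0$. Let $b_h(s)=1$ at bad states, and $b_h(s)=\max_aP_hb_{h+1}(s,a)$ at good states. Thus $b_h(s)$ is the largest probability of meeting a bad state from $s$ onward, and $\mathbb E^\pi b_h(s_h)\le\eta$ for every $\pi$.

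Backward induction using (9) gives
$$
\underline Q_h(s,a)-b_h(s)\le Q_h(s,a)\le\overline Q_h(s,a)+b_h(s). \tag{10}
$$
At bad states this holds because all values lie in $[0,1]$.

**Width.** Let $D_h(s)=\max_{a\in\mathcal A_h(s)}(\overline Q_h-\underline Q_h)(s,a)$, so that $\overline V_h-\underline V_h\le D_h$. Let $d_h$ be the supremum of $\mathbb E^\pi D_h(s_h)$ over admissible policies, with $d_{H+1}=0$.

Given such a policy, change its action at step $h$ to the maximizer in $D_h$. The policy remains admissible. Then (9) and Lemma 10 give
$$
d_h\le d_{h+1}+e(Z_h^++Z_h^-)+3\eta.
$$
Hence $d_h\le\Lambda:=e\sum_i(Z_i^++Z_i^-)+3H\eta$ for all $h$, and
$$
\mathbb E\Lambda\le6eH^2\varepsilon+3H/T. \tag{11}
$$

**Surviving policies are nearly optimal.** If action $a$ survives at $s$, then $\overline Q_h(s,a)\ge\underline V_h(s)$. By (10),
$$
V_h(s)-Q_h(s,a)\le\overline V_h(s)-\underline Q_h(s,a)+2b_h(s)\le2D_h(s)+2b_h(s).
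$$
The loss of a policy $\pi$ relative to $V_1$ equals $\sum_h\mathbb E^\pi[V_h(s_h)-Q_h(s_h,a_h)]$. For every surviving policy, it is therefore at most $2H(\Lambda+\eta)$.

**Little value is eliminated.** An active maximizer $a'$ of $\underline Q_h(s,\cdot)$ always survives. If an active maximizer $a^*$ of $Q_h(s,\cdot)$ is removed, then $\overline Q_h(s,a^*)<\underline Q_h(s,a')$. By (10), $Q_h(s,a')\ge V_h(s)-2b_h(s)$.

Play $a^*$ when it survives and $a'$ otherwise. This policy shows that the best admissible value falls by at most $2H\eta$ in the phase.

### C.4 Putting Everything Together

Let $\Lambda_j$ and $\varepsilon_j$ refer to phase $j$. Every policy used in phase $j+1$ survived phase $j$. Its loss against the unrestricted optimum is therefore at most
$$
2H(\Lambda_j+\eta)+2JH\eta.
$$
By (6) and (11), this has expectation $O(H^3\varepsilon_j+JH^2/T)$.

Phase $j$ has $M_0n_j$ episodes. The schedule satisfies $n_1\le2\sqrt N$ and $n_{j+1}/\sqrt{n_j}\le2\sqrt N$. For the last phase, this uses $n_{J-1}\ge N/2$. If $T\ge M_0$, then $N\le2T/M_0$, and the expected regret is at most
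$$
2M_0\sqrt N+O\Big(JH^3M_0\sqrt{RN/p}+JH^2\Big)=O\Big(JH^3\sqrt{M_0RT/p}\Big).
$$
If $T<M_0$, the last bound is trivial.

Finally, $M_0=O(p^{-1}H^4\log^2(KT))$ and $M\le JM_0$. This proves both claims. ∎

## Appendix D. Technical Details for the Lower Bounds

### D.1 Proof of Proposition 8

Linear Ensemble++ maintains
$$
\Sigma_t^{-1}=I+\sum_{s\le t}X_sX_s^\top,\qquad\mu_t=\Sigma_t\sum_{s\le t}X_sY_s,\qquad A_t=\Sigma_t\Big(A_0+\sum_{s\le t}X_sz_s^\top\Big).
$$
The rows $a_i$ of $A_0$ are independent $\mathcal N(0,I_M/M)$ vectors. The perturbations $z_s$ are independent, centred and of unit norm. The agent acts greedily for $\mu_{t-1}+\beta_tA_{t-1}\zeta_t$, where $\zeta_t\sim\mathcal N(0,I_M)$.

Let $n$ be the largest even integer at most $d-2$, and use coordinate vectors $e_0,e_1,\dots,e_n,e_\circ$. Take noiseless rewards with $\theta^*=\frac12e_0+\frac14e_\circ$. Put
$$
\alpha=2^{10}M/n,\qquad\rho=3n\alpha^2=O(M^2/d).
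$$
For small $c$, the hypothesis makes $d$ large and ensures $\alpha\le1/2$ and $\rho\le1/10$.

The instance first makes the agent's own choices shrink its estimated uncertainty about $e_0$. It then offers $e_0$ as the best action.

**A recursion for the estimated uncertainty.** In round $i\le n$, offer the four actions $\pm\alpha e_0\pm\frac12e_i$. Write the chosen action as $X_i=\sigma_i\alpha e_0+\frac12s_ie_i$, with signs $\sigma_i$ and $s_i$. Define
$$
v_i=e_0-\tfrac25\alpha\sum_{j\le i}\sigma_js_je_j,\qquad\kappa_i=1+\tfrac45i\alpha^2.
$$
Then $\langle X_j,v_i\rangle=\frac45\alpha\sigma_j$ for $j\le i$, and $\Sigma_i^{-1}v_i=\kappa_ie_0$.

Put $r_i=\kappa_iA_i^\top e_0$. It follows that $r_0=a_0$ and
$$
r_i=r_{i-1}+\sigma_i\alpha\big(\tfrac45z_i-\tfrac25s_ia_i\big),\qquad\kappa_i\langle\mu_i,e_0\rangle=\tfrac25i\alpha^2.
$$
Writing $\nu_i=\frac25(i-1)\alpha^2$, the greedy choices are
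$$
\sigma_i=\operatorname{sign}\big(\nu_i+\beta_i\langle r_{i-1},\zeta_i\rangle\big),\qquad s_i=\operatorname{sign}\langle a_i,\zeta_i\rangle.
$$

**Drift.** Condition on all variables used before round $i$, and write $r=r_{i-1}$ and $\zeta=\zeta_i$. The row $a_i$ has not yet been used, so
$$
\mathbb E[s_ia_i\mid\zeta]=\sqrt{\tfrac2{\pi M}}\,\frac{\zeta}{\|\zeta\|}.
$$
Pairing $\zeta$ with $-\zeta$ gives
$$
\mathbb E\frac{\sigma_i\langle r,\zeta\rangle}{\|\zeta\|}=\mathbb E\Big[\frac{|\langle r,\zeta\rangle|}{\|\zeta\|}\mathbf 1\{\beta_i|\langle r,\zeta\rangle|>\nu_i\}\Big]\ge0.
$$
If $\|r\|\ge n\alpha^2$, this is at least $\|r\|/(16\sqrt M)$. Indeed, the events $|\langle r,\zeta\rangle|>\|r\|$ and $\|\zeta\|\le4\sqrt M$ hold together with probability at least $1/4$.

The cross term in $\mathbb E\|r_i\|^2$ is therefore never positive. When $\|r\|\ge n\alpha^2$, it is at most $-\alpha\|r\|/(32M)=-32\|r\|/n$. The increment has second moment at most $\alpha^2$. In all cases,
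$$
\mathbb E\big[\|r_i\|^2\mid\text{past}\big]\le\|r_{i-1}\|^2-\frac{32}n\Big(\|r_{i-1}\|-\frac\rho2\Big). \tag{12}
$$

**A deterministic time with small uncertainty.** Let $\tau$ be the first $i$ with $\|r_i\|\le\rho$, capped at $n$. Before $\tau$, (12) and Jensen's inequality show that $\|r_i\|$ decreases by at least $8/n$ in conditional expectation. Since $\mathbb E\|r_0\|\le1$, we get $\mathbb E\tau\le n/8$. Hence $\Pr(\tau\le n/2)\ge3/4$.

Summing (12) from $\tau$ onward gives
$$
\mathbb E\Big[\mathbf 1\{\tau\le n/2\}\sum_{i=n/2}^{n-1}\|r_i\|\Big]\le\frac{n\rho^2}{32}+\frac{n\rho}2\le n\rho.
$$
So some deterministic $n'<n$ satisfies $\mathbb E[\mathbf 1\{\tau\le n/2\}\|r_{n'}\|]\le2\rho$. By Markov's inequality, $\Pr(\|r_{n'}\|\le8\rho)\ge1/2$.

**The hard instance.** Use the decision sets above for $n'$ rounds. Then offer $\{e_\circ\}$ for $\lfloor T/2\rfloor$ rounds, and $\{e_0,e_\circ\}$ in all remaining rounds. This sequence is oblivious.

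Consider the last block, up to the first play of $e_0$. The estimated mean of $e_0$ is at most $\rho\le1/10$, while that of $e_\circ$ is at least $1/5$. With probability at least $1/2$, we have $\|A_t^\top e_0\|\le8\rho$ throughout.

The vector $A_t^\top e_\circ$ is a martingale with second moment at most $T+1$, divided by a number that is at least $T/2$. By Doob's maximal inequality, its norm stays at most $8/\sqrt T$, except with probability $1/8$.

While these bounds hold, the sampled score of $e_0$ minus that of $e_\circ$ is conditionally Gaussian. Its mean is at most $-1/10$, and its standard deviation is at most
$$
8\bar\beta(\rho+T^{-1/2})=O\big(c/\sqrt{\log T}\big).
$$
For small $c$, the agent thus plays $e_0$ with probability at most $1/(8T)$ per round.

With probability at least $1/4$, it never plays $e_0$. It then loses $1/4$ in each of at least $T/4$ rounds. ∎

### D.2 Proof of Proposition 9

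Offer the same $K$ actions in every round. One uniformly random action has reward one and the others have reward zero.

With probability $p$, the learner's seed makes it output $f^*$ always. Otherwise it outputs the observed label at inputs it has seen, and zero elsewhere. For each instance, this learner is $(p,1)$-calibrated.

With probability $(1-p)^M\ge e^{-2pM}$, every member is of the second kind. Their outputs then reveal nothing beyond the agent's own observations. The agent finds the good action within $T$ rounds with probability at most $T/K\le1/2$, and otherwise its regret is $T$. Averaging over the good action gives an instance with the stated regret. ∎
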